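\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nesterov--Spokoiny Acceleration with Momentum Sweeps Achieves\\
Strict $o(1/k^4)$ Convergence in Squared Gradient Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Liu and Wang proved that a monotone form of the Nesterov--Spokoiny Acceleration (NSA) has rate $o(1/k^2)$ in function value and, along a subsequence, rate $o(1/(k^3\log k))$ in squared gradient norm. We give a variant with the same gradient budget along which both the function value and the gradient norm are nonincreasing, and for which $\sum_k k(f(x_k)-f^*)$ and $\sum_k k^3\|\nabla f(x_k)\|^2$ are finite. The squared gradient norm is therefore $o(1/k^4)$ along the whole sequence, which also improves on the known $O(1/k^4)$ guarantees. These summability conditions are exact: in Hilbert space, any two positive nonincreasing sequences satisfying them are lower bounds, at every iteration, for every deterministic first-order method on some quadratic. For function values we further determine all attainable weighted bounds, constants included. The convergence results extend to composite objectives.
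\end{abstract}

\noindent\textbf{Keywords:} Convex Optimization, Accelerated Methods, Oracle Complexity

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:goal}
\min_{x\in\HH} f(x),
\end{equation}
where $\HH$ is a real Hilbert space, for example $\mathbb R^d$, and $f$ is convex and $L$-smooth with a minimizer $x^*$. Write $f^*=f(x^*)$ and $R=\|x_0-x^*\|$. Progress on (\ref{eq:goal}) is measured by the gap $f(x_k)-f^*$ or by the gradient norm, which has the advantage of being observable. Gradient descent improves both at every step, but slowly. Momentum methods are faster and in general lose both monotonicity properties. We ask how fast the two quantities can decrease on a fixed problem, and whether monotonicity has to be given up to reach that speed.

\subsection{Accelerated Gradient Methods}

Nesterov's method \cite{N83} has rate $O(k^{-2})$ in function value. The best constant for a prescribed number of steps is attained by the optimized gradient method (OGM) \cite{KF16,D17}. With more damping, Nesterov's method satisfies $\sum_k k(f(x_k)-f^*)<\infty$ \cite{CD15,SBC16} and has rate $o(k^{-2})$ \cite{AP16}. Monotone versions were introduced in \cite{BT09b,LL15}.

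The smallest squared gradient norm seen by Nesterov's method is $O(k^{-3})$ \cite{KF18,SDJS22}, which is sharp in the worst case \cite{Du26}, and it is $o(k^{-3})$ on a fixed problem \cite{CSY22}. Our starting point is the NSA algorithm of Peng, Liu and Wang \cite{PLW}. At each iteration it keeps the better of a momentum step in the form of \cite{NS17} and a plain gradient step. For step sizes $\eta\le 2/(3L)$, NSA is a descent method, and \cite[Theorem 1]{PLW} states that
\begin{equation}\label{eq:plw}
\begin{gathered}
\lim_{k\to\infty} k^2(f(x_k)-f^*)=0,\qquad
\liminf_{k\to\infty} k^2\log k\log\log k\,(f(x_k)-f^*)=0,\\
\liminf_{k\to\infty} k^3\log k\log\log k\,\|\nabla f(y_k)\|^2=0,
\end{gathered}
\end{equation}
where $y_k$ are the extrapolated points. The same theorem gives an $O(1/k)$ stationarity bound for nonconvex $f$.

\subsection{Small Gradients and Lower Bounds}

For a prescribed number $k$ of steps, the optimal worst-case order of the squared gradient norm is $L^2R^2/k^4$. The lower bound is due to Nemirovski \cite{Nem92}. It is attained by running an accelerated method and then OGM-G or FISTA-G \cite{KF21,NGGD21,LPR21}, and by accumulative regularization \cite{LOZ26}. See \cite{GJP26} for the best constant among fixed-step methods. The horizon can be removed by doubling, provided that the method need not report every point it queries \cite{VG26}. These are big-$O$ bounds, and they do not supply a sequence that is monotone in both measures.

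Less is known about lower bounds on one fixed problem. Hinder and Jiang \cite{HJ26} show that no first-order method, even a randomized one, improves on $o(k^{-2})$ by a prescribed divergent factor. Yang et al.\ \cite{Y26} show this in dimension one for the Chambolle--Dossal scheme. Both bounds hold along subsequences, so they do not limit $\liminf$ rates such as those in (\ref{eq:plw}). Closest in spirit to our converse is the work of Siegel and Wojtowytsch \cite{SW23}, who show that integrability of the gap is the sharp decay condition for gradient flow in Hilbert space, and who also treat the heavy ball equation.

\subsection{Our Contributions}

We keep the recursion of NSA and its comparison with a gradient step. The change is that momentum is raised and then lowered again within a block, which we call a \emph{sweep}, and the comparison is made when the sweep ends.
\begin{enumerate}
\item The resulting method needs no horizon and uses at most $2k$ gradients for $k$ iterations. Both $f(x_k)$ and $\|\nabla f(x_k)\|$ are nonincreasing, and
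\[
\sum_k k\,(f(x_k)-f^*)<\infty,\qquad \sum_k k^3\|\nabla f(x_k)\|^2<\infty
\]
(Theorem \ref{thm:main}). The gradient rate in (\ref{eq:plw}) gains a full power of $k$, and $k^4\|\nabla f(x_k)\|^2\to0$ along the whole sequence. The other guarantees of \cite[Theorem 1]{PLW} are retained.
\item These two conditions describe exactly the monotone error sequences that can be forced on every deterministic first-order method (Theorem \ref{thm:lower} and Corollary \ref{cor:iff}).
\item We characterize the weights $w_k\ge0$ for which some method guarantees $\sum_k w_k(f(x_k)-f^*)\le LR^2/2$ (Theorem \ref{thm:weights}). The case of a single nonzero weight is the result of \cite{KF16,D17}. In particular, a monotone method achieves $\sum_k(k+3)(f(x_k)-f^*)\le 2LR^2$, and the constant $2$ is optimal.
\end{enumerate}
We are not aware of an earlier $o(k^{-4})$ guarantee in this setting, with or without monotonicity. Table \ref{tab} compares the upper bounds.

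\begin{table}[H]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & func.\ value & squared grad.\ norm & needs horizon & monot.\ $f$ & monot.\ $\|\nabla f\|$\\ \hline\hline
\cite{AP16} & $o(k^{-2})$ & $o(k^{-2})$, all $k$ & No & No & No\\ \hline
\cite{NGGD21,LPR21} & $O(k^{-2})$ & $O(k^{-4})$, final point & Yes & No & No\\ \hline
\cite{CSY22} & $O(k^{-2})$ & $o(k^{-3})$, best point & No & No & No\\ \hline
\cite{PLW} & $o(k^{-2})$ & $o(\frac1{k^3\log k})$, $\liminf$ & No & Yes & No\\ \hline\hline
Theorem \ref{thm:main} & $o(k^{-2})$ & $o(k^{-4})$, all $k$ & No & Yes & Yes\\
 & & $o(\frac1{k^4\log k})$, $\liminf$ & & & \\ \hline
\end{tabular}
\caption{Guarantees for smooth convex problems. The last two columns record whether monotonicity is guaranteed.}\label{tab}
\end{table}

\section{The Nesterov--Spokoiny Acceleration with Sweeps}\label{sec:main}

Fix $\eta\in(0,1/L]$ and write $G=\nabla f$ and $Tx=x-\eta G(x)$. Define
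\begin{equation}\label{eq:theta}
\theta_1=1,\qquad \theta_{l+1}=\tfrac12+\sqrt{(\theta_l-\tfrac14)^2+\tfrac3{16}},
\qquad\text{so that}\qquad \theta_{l+1}^2-\theta_{l+1}=\theta_l^2-\tfrac12\theta_l .
\end{equation}
For $n\ge2$ let $N=2n-1$ and
\[
(t_0,\dots,t_{N-1})=(\theta_1,\dots,\theta_{n-1},\theta_n,\theta_{n-1},\dots,\theta_1).
\]
The sweep from a point $p$ starts at $u_0=z_0=p$, performs
\begin{equation}\label{eq:sweep}
y_i=\Big(1-\frac1{t_i}\Big)u_i+\frac1{t_i}z_i,\qquad
u_{i+1}=Ty_i,\qquad z_{i+1}=z_i-\eta t_iG(y_i)
\end{equation}
for $0\le i<N$, and returns $\Sw_n(p)=u_N$. This is the momentum step of NSA with $\alpha_i=1/t_i$.

Following an accelerated phase by a gradient-reducing phase is the idea of \cite{NGGD21}. The second half of the sweep is of FISTA-G type \cite{LPR21}, and the role of time reversal in such methods is explained in \cite{KOPR23}. Here one Lyapunov function covers both halves. It will show that a whole sweep moves closer to every minimizer, which lets us add up the contributions of successive sweeps.

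\begin{algorithm}[H]
\caption{NSA with Sweeps}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\HH$ and a step size $\eta$.
\For{$k=0,1,2,\dots$}
\State Set $p=Tx_k$ and $x_{k+1}=p$.
\If{$k+1=4n$ with $n\in\{2,4,8,\dots\}$}
\State Compute $c=\Sw_n(p)$.
\State If $f(c)\le f(p)$ and $\|G(c)\|\le\|G(p)\|$, replace $x_{k+1}$ by $c$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A sweep and its test cost $2n$ gradients. The sweeps with $4n\le k$ cost fewer than $k$ gradients in total. Thus $x_k$ costs at most $2k$ gradients, as it does in NSA.

\begin{theorem}\label{thm:main}
Let $f$ be convex and $L$-smooth with a minimizer $x^*$, and let $\eta\in(0,1/L]$. There is an absolute constant $C$ such that Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item The sequences $f(x_k)$, $\|\nabla f(x_k)\|$ and $\|x_k-x^*\|$ are nonincreasing, and $x_k$ converges weakly to a minimizer.
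\item $\sum_{k\ge1}k\,(f(x_k)-f^*)\le CR^2/\eta$. Consequently,
\[
\lim_{k\to\infty} k^2(f(x_k)-f^*)=0,\qquad
\liminf_{k\to\infty} k^2\log k\log\log k\,(f(x_k)-f^*)=0 .
\]
\item $\sum_{k\ge1}k^3\|\nabla f(x_k)\|^2\le CR^2/\eta^2$. Consequently,
\[
\lim_{k\to\infty} k^4\|\nabla f(x_k)\|^2=0,\qquad
\liminf_{k\to\infty} k^4\log k\log\log k\,\|\nabla f(x_k)\|^2=0 .
\]
\end{enumerate}
If $f$ is only $L$-smooth and bounded below, then
\begin{equation}\label{eq:nonconvex}
\sum_{k\ge0}\|\nabla f(x_k)\|^2\le\frac{f(x_0)-\inf f}{\eta(1-\eta L/2)} .
\end{equation}
\end{theorem}

For $\eta\le2/(3L)$ the denominator in (\ref{eq:nonconvex}) is at least $2\eta/3$, which gives the nonconvex bound of \cite{PLW}.

We begin the proof with the passage from sums to rates. The argument is the one used in \cite{PLW} for $m=1$.

\begin{proposition}\label{prop:basic}
Let $m\ge0$ and let $(\varphi_k)$ be nonnegative and nonincreasing with $\sum_k k^m\varphi_k<\infty$. Then $k^{m+1}\varphi_k\to0$ and $\liminf_k k^{m+1}\log k\log\log k\,\varphi_k=0$.
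\end{proposition}

\begin{proof}
We have $(k/2)^{m+1}\varphi_k\le\sum_{k/2\le l\le k}l^m\varphi_l\to0$. The second claim holds because $\sum_k 1/(k\log k\log\log k)$ diverges.
\end{proof}

For the convex analysis we replace $f$ by $\eta f$, so that $\eta=1$ and $L\le1$. Put
\[
\delta(x)=f(x)-f^*,\qquad \gamma(x)=\|G(x)\|^2,\qquad \rho(x)=\|x-x^*\|^2 .
\]
Besides convexity we use only two standard facts (Appendix \ref{app:conv}): for all $y,u$,
\begin{align}
f(Ty)-f(u)&\le\ip{G(y)}{y-u}-\tfrac12\gamma(y)=\tfrac12\|y-u\|^2-\tfrac12\|Ty-u\|^2,\label{F1}\\
\gamma(Ty)&\le\gamma(y).\label{F2}
\end{align}
Taking $u=y$ and $u=x^*$ in (\ref{F1}) gives
\begin{equation}\label{eq:gd}
f(Ty)\le f(y),\qquad 2\delta(Ty)+\rho(Ty)\le\rho(y),\qquad \gamma(y)=\|y-Ty\|^2\le4\rho(y).
\end{equation}

Since $\theta_l\ge1$, definition (\ref{eq:theta}) gives $\frac14\le\theta_{l+1}-\theta_l\le\frac38$, and so $\theta_l\ge l/4$. Also $t^2-t$ is increasing on $[1,\infty)$. Hence, for $0\le i\le N-2$,
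\begin{align}
t_{i+1}^2-t_{i+1}&\le t_i^2-\tfrac12t_i &&\text{with equality if } i\le n-2,\label{eq:up}\\
t_i^2-t_i&\le t_{i+1}^2-\tfrac12t_{i+1} &&\text{with equality if } i\ge n-1.\label{eq:down}
\end{align}
In a sweep, write $v_i=u_{i+1}-u_i$ and $q_i=y_i-u_i$, so that $G(y_i)=q_i-v_i$. By (\ref{eq:sweep}), $z_i=u_i+t_iq_i$ and $z_{i+1}=u_i+t_iv_i=u_{i+1}+(t_i-1)v_i$. Therefore
\begin{equation}\label{eq:beta}
q_{i+1}=\beta_iv_i,\qquad \beta_i:=\frac{t_i-1}{t_{i+1}}\in[0,1)\qquad(0\le i\le N-2).
\end{equation}
Since $t_0=t_{N-1}=1$, we have $u_1=Tp$, $q_1=0$ and $z_N=u_N$.

The first lemma gives the descent properties of a sweep. Its second part says that a sweep which starts where the gradient is small compared with the gap must move substantially closer to $x^*$.

\begin{lemma}\label{lem:descent}
Let $c=\Sw_n(p)$.
\begin{enumerate}
\item $f(c)\le f(Tp)$ and $\rho(c)\le\rho(p)$.
\item If $\kappa\ge1$, $n\ge2\kappa$ and $n^2\gamma(p)\le\kappa^2\delta(Tp)$, then
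$n^2\delta(Tp)\le256\,\kappa^2\big(\rho(p)-\rho(c)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inequality (\ref{F1}) with $y=y_i$ and $u=u_i$ reads
\begin{equation}\label{eq:energy}
f(u_{i+1})-f(u_i)\le\tfrac12\|q_i\|^2-\tfrac12\|v_i\|^2 .
\end{equation}
Sum this from index $1$, using $q_1=0$ and $\|q_{i+1}\|\le\|v_i\|$. We get
\begin{equation}\label{eq:speed}
\tfrac12\|v_i\|^2\le f(u_1)-f(u_{i+1})\qquad(1\le i\le N-1).
\end{equation}
In particular $f(c)\le f(Tp)$.

Next apply (\ref{F1}) with $y=y_i$ and $u=(1-1/t_i)u_i+x^*/t_i$. Here $y_i-u=(z_i-x^*)/t_i$ and $u_{i+1}-u=(z_{i+1}-x^*)/t_i$, while $\delta(u)\le(1-1/t_i)\delta(u_i)$ by convexity. Thus
\[
2t_i^2\delta(u_{i+1})+\rho(z_{i+1})\le2(t_i^2-t_i)\delta(u_i)+\rho(z_i).
\]
Summing, and using (\ref{eq:up}), $t_0=t_{N-1}=1$ and $z_N=c$, we obtain
\begin{equation}\label{eq:fejer}
\sum_{i=0}^{N-1}t_i\,\delta(u_{i+1})\le\rho(p)-\rho(c).
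\end{equation}
This proves item 1.

For item 2 let $r=\lfloor n/(2\kappa)\rfloor$, so that $n/(4\kappa)\le r\le n$. Put $\sigma=\|G(p)\|$ and $M=\max_{0\le i<r}\|v_i\|$. By (\ref{F1}) with $y=p$,
\begin{equation}\label{eq:slow}
f(u_1)-f(u_i)\le\sigma\|p-u_i\|\le\sigma rM\qquad(1\le i\le r).
\end{equation}
If the maximum defining $M$ is attained at $i=0$, then $M=\sigma$. Otherwise (\ref{eq:speed}) and (\ref{eq:slow}) give $M^2/2\le\sigma rM$. In both cases $M\le2r\sigma$. Hence, for $1\le i\le r$,
\[
\delta(u_i)\ge\delta(Tp)-2r^2\sigma^2\ge\tfrac12\delta(Tp).
\]
Since $\theta_1+\dots+\theta_r\ge r^2/8$, the left side of (\ref{eq:fejer}) is at least $r^2\delta(Tp)/16\ge n^2\delta(Tp)/(256\kappa^2)$.
\end{proof}

The second lemma bounds the gradient at the end of a sweep. Its potential function is adapted from \cite{LPR21}.

\begin{lemma}\label{lem:grad}
If $c=\Sw_n(p)$, then $\gamma(c)\le 80\,\big(f(Tp)-f(c)\big)/n^2$.
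\end{lemma}

\begin{proof}
Define weights backwards by
\[
S_{N-1}=1,\quad S_i=\beta_iS_{i+1},\qquad W_N=2,\quad W_i=W_{i+1}-S_i,
\]
and put $\epsilon_i=W_{i+1}-2t_iS_i$. Then $\epsilon_{N-1}=0$, and (\ref{eq:down}) gives
\[
\epsilon_i-\epsilon_{i+1}=\frac{2S_{i+1}}{t_{i+1}}\Big(t_{i+1}^2-\tfrac12t_{i+1}-t_i^2+t_i\Big)\ge0,
\]
with equality for $i\ge n-1$. So $\epsilon_i\ge0$ for all $i$, and $\epsilon_i=0$ for $i\ge n-1$. It follows that $W_i=(2t_i-1)S_i+\epsilon_i\ge0$ and, for $i\le N-2$,
\begin{equation}\label{eq:W}
\beta_i^2W_{i+2}=2(t_i-1)S_i+\beta_i^2\epsilon_{i+1}\le2(t_i-1)S_i+\epsilon_i=W_i-S_i .
\end{equation}

For $1\le i\le N-1$ let
\[
\Phi_i=W_i\big(f(u_i)-f(c)\big)+\tfrac12W_{i+1}\|q_i\|^2+S_i\ip{q_i}{u_i-c}.
\]
Inequality (\ref{F1}) with $y=y_i$ and $u=c$ can be written as
\begin{equation}\label{eq:toend}
f(u_{i+1})-f(c)\le\ip{q_i}{u_i-c}-\ip{v_i}{u_{i+1}-c}+\tfrac12\|q_i\|^2+\tfrac12\|v_i\|^2 .
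\end{equation}
Add $W_i$ times (\ref{eq:energy}) to $S_i$ times (\ref{eq:toend}), and use $S_iv_i=S_{i+1}q_{i+1}$. By (\ref{eq:beta}) and (\ref{eq:W}),
\[
\Phi_{i+1}-\Phi_i\le\tfrac12\big(\beta_i^2W_{i+2}-W_i+S_i\big)\|v_i\|^2\le0\qquad(1\le i\le N-2).
\]
At the first index, $\Phi_1=W_1(f(Tp)-f(c))$. At the last index, write $q=q_{N-1}$ and $v=v_{N-1}=c-u_{N-1}$. Then (\ref{eq:energy}) and (\ref{F2}) give
\[
\Phi_{N-1}\ge\tfrac12\|v\|^2-\tfrac12\|q\|^2+\|q\|^2-\ip qv=\tfrac12\gamma(y_{N-1})\ge\tfrac12\gamma(c).
\]

It remains to show that $W_1\le40/n^2$. For $i\ge n-1$ we have $W_i=(1-\frac1{2t_i})W_{i+1}$, because $\epsilon_i=0$. Hence $W_1\le W_{n-1}=\prod_{l=2}^n(1-\frac1{2\theta_l})$. By (\ref{eq:theta}),
\[
(\theta_l-\tfrac12)(\theta_l+\tfrac32)-\theta_{l-1}(\theta_{l-1}+\tfrac32)=2(\theta_l-\theta_{l-1})-\tfrac34\le0 .
\]
Therefore
\[
W_1\le\prod_{l=2}^n\frac{\theta_{l-1}(\theta_{l-1}+\frac32)}{\theta_l(\theta_l+\frac32)}\le\frac{5}{2\theta_n^2}\le\frac{40}{n^2}.\qedhere
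\]
\end{proof}

One difficulty remains. A sweep is discarded when it would increase the gradient norm, and its progress in value and distance is then lost. We charge each discarded sweep to the next accepted one.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For any $L$-smooth $f$, the test in Algorithm \ref{alg} ensures
\[
f(x_{k+1})\le f(Tx_k)\le f(x_k)-\eta(1-\eta L/2)\|\nabla f(x_k)\|^2 .
\]
Summing proves (\ref{eq:nonconvex}).

Now let $f$ be convex and $\eta=1$. The three monotonicity claims follow from (\ref{F2}), (\ref{eq:gd}), Lemma \ref{lem:descent} and the test. For $j\ge1$ let $n_j=2^j$, let $p_j=Tx_{4n_j-1}$ and $c_j=\Sw_{n_j}(p_j)$, and put
\[
d_j=\delta(Tp_j),\qquad b_j=n_j^2d_j,\qquad \Pi_j=\rho(p_j)-\rho(c_j)\in[0,R^2].
\]
By Lemma \ref{lem:descent}, the function value test always succeeds. Thus sweep $j$ is accepted exactly when $\gamma(c_j)\le\gamma(p_j)$. In either case, Lemmas \ref{lem:descent} and \ref{lem:grad} give
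\begin{equation}\label{eq:after}
\gamma(x_{4n_j})\le\gamma(c_j)\le\frac{80\,d_j}{n_j^2},\qquad \delta(x_{4n_j+1})\le d_j .
\end{equation}
If sweep $j$ is accepted, then $\Pi_j\le\rho(x_{4n_j-1})-\rho(x_{4n_j})$. Hence
\begin{equation}\label{eq:budget}
\sum_{j\text{ accepted}}\Pi_j\le R^2 .
\end{equation}

\emph{Step 1: a bound for every sweep.} With $C_0=256\cdot72^2$, we claim that
\begin{equation}\label{eq:rec}
b_j\le\tfrac14b_{j-1}+C_0\Pi_j\qquad(j\ge10).
\end{equation}
We may assume $b_j>b_{j-1}/4$, that is, $d_{j-1}<16d_j$. By monotonicity of $\gamma$ and (\ref{eq:after}) for $j-1$,
\[
n_j^2\gamma(p_j)\le320\,d_{j-1}\le5120\,d_j\le72^2d_j .
\]
Lemma \ref{lem:descent} with $\kappa=72$ now gives $b_j\le C_0\Pi_j$, which proves (\ref{eq:rec}). Since $\Pi_j\le R^2$, the sequence $(b_j)$ is bounded.

\emph{Step 2: rejected sweeps.} Suppose that sweep $j\ge10$ is rejected. Then $\gamma(p_j)<\gamma(c_j)\le80d_j/n_j^2$, and in particular $b_j>0$. Moreover $Tp_{j+1}=T^{4n_j+1}p_j$, which by (\ref{F2}) lies within distance $5n_j\|G(p_j)\|$ of $p_j$. So (\ref{F1}) gives
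\[
d_j-d_{j+1}\le5n_j\gamma(p_j)\le\frac{400}{n_j}\,d_j\le\frac{d_j}2,
\qquad\text{and hence}\qquad b_{j+1}\ge2b_j .
\]
As $(b_j)$ is bounded, every run of consecutive rejected sweeps with $j\ge10$ ends at an accepted sweep $j'$. The sum of the $b_j$ over that run is at most $b_{j'}$.

\emph{Step 3: summation.} Let $J\ge10$ be an accepted sweep and $B=\sum_{j=10}^Jb_j$. By Step 2, (\ref{eq:rec}) and (\ref{eq:budget}),
\[
B\le2\sum_{\substack{10\le j\le J\\ j\text{ accepted}}}b_j\le\tfrac12(b_9+B)+2C_0R^2 .
\]
Thus $B\le b_9+4C_0R^2$, and $J$ can be taken arbitrarily large. By (\ref{eq:gd}), $b_j\le4^jR^2/2$ for $j\le9$. So $\sum_{j\ge1}b_j$ is at most an absolute constant times $R^2$. Finally, (\ref{eq:after}) and monotonicity give
\[
\sum_{4n_j<k\le8n_j}k\,\delta(x_k)\le32\,b_j,\qquad
\sum_{4n_j<k\le8n_j}k^3\gamma(x_k)\le 2048\cdot80\,b_j .
\]
These ranges cover all $k>8$. For $1\le k\le8$ we use $\delta(x_k)\le R^2/2$ and $\gamma(x_k)\le4R^2$. Undoing the scaling by $\eta$ proves the two sums, and Proposition \ref{prop:basic} gives the rates.

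Since $f(x_k)\to f^*$ and $f$ is weakly lower semicontinuous, every weak cluster point of $(x_k)$ is a minimizer. The distance to each minimizer is nonincreasing, so $(x_k)$ converges weakly by Opial's lemma \cite{BC17}.
\end{proof}

\begin{remark}
The points inside a sweep are not reported as iterates, and we claim no $k^{-4}$ bound for them. Theorem \ref{thm:main} is therefore consistent with the lower bound of \cite{VG26}, which concerns nonadaptive methods judged at every query point. The constant $C$ produced by the proof is large, and we have not tried to reduce it.
\end{remark}

\section{Matching Lower Bounds at Every Iteration}

In this section and the next, $\HH$ is infinite-dimensional. A \emph{method} is a deterministic procedure that receives $x_0$ and $L$ and evaluates $f$ or $\nabla f$ at points determined by the earlier answers. Only gradient evaluations are counted, and any finite number of function evaluations may precede each of them. For every $k\ge0$, the method reports a point $\hat x_k$ after $k$ gradient evaluations and before the next one.

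\begin{theorem}\label{thm:lower}
Let $(\varphi_k)_{k\ge0}$ and $(\psi_k)_{k\ge0}$ be positive and nonincreasing, and suppose that
\[
\bar R^2:=\frac{16}L\sum_{k\ge0}(k+1)\varphi_k+\frac{64}{L^2}\sum_{k\ge0}(k+1)^3\psi_k<\infty .
\]
For every method there is a convex $L$-smooth quadratic $f$, with a minimizer satisfying $\|x_0-x^*\|\le\bar R$, such that
\begin{equation}\label{eq:forced}
f(\hat x_k)-f^*\ge\varphi_k\qquad\text{and}\qquad\|\nabla f(\hat x_k)\|^2\ge\psi_k
\end{equation}
for all $k\ge0$.
\end{theorem}

\begin{corollary}\label{cor:iff}
For positive nonincreasing $(\varphi_k)$ and $(\psi_k)$, the following are equivalent.
\begin{enumerate}
\item For every method there is a convex $L$-smooth function with a minimizer on which (\ref{eq:forced}) holds for all large $k$.
\item $\sum_k k\varphi_k<\infty$ and $\sum_k k^3\psi_k<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:lower} shows that 2 implies 1. For the converse, run Algorithm \ref{alg}, report $\hat x_k=x_{\lfloor k/2\rfloor}$, and apply Theorem \ref{thm:main}.
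\end{proof}

For example, no method can replace $\log\log k$ by $(\log\log k)^{1+\varepsilon}$, with $\varepsilon>0$, in either $\liminf$ statement of Theorem \ref{thm:main}.

We use the resisting oracle argument \cite{NY83,CDHS20} in the following form, proved in Appendix \ref{app:rot}. Let $V_k\subset\ell^2$ consist of the vectors $\xi=(\xi_0,\xi_1,\dots)$ with $\xi_i=0$ for $i\ge k$. Call a differentiable $\bar f:\ell^2\to\mathbb R$ a \emph{chain} if $\nabla\bar f(V_k)\subset V_{k+1}$ for all $k\ge0$.

\begin{lemma}\label{lem:rot}
For every chain $\bar f$ and every method there is an orthonormal sequence $(e_i)_{i\ge0}$ in $\HH$ with the following property. Put $\xi(x)=(\ip{x-x_0}{e_i})_{i\ge0}$. When the method is run on $f(x)=\bar f(\xi(x))$, we have $\xi(\hat x_k)\in V_k$ for all $k$.
\end{lemma}

Such an $f$ inherits convexity and $L$-smoothness from $\bar f$, and $\|\nabla f(x)\|=\|\nabla\bar f(\xi(x))\|$. If $\xi^*$ minimizes $\bar f$, then $x_0+\sum_i\xi_i^*e_i$ minimizes $f$ and is at distance $\|\xi^*\|$ from $x_0$.

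The chain below is a weighted version of Nesterov's tridiagonal quadratic \cite{N18}. Related bidiagonal operators are used for power-law bounds in \cite{VY22}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Define a positive nonincreasing sequence $s$ by
\[
s_k^2=\frac8L\sup_{l\ge k}(l+1)\varphi_l+\frac{16}{L^2}\sup_{l\ge k}(l+1)^3\psi_l .
\]
If $(\chi_l)$ is nonnegative and nonincreasing, $m\ge1$ and $l\ge k$, then
\[
(l+1)^m\chi_l\le(k+1)^m\chi_k+m\sum_{i>k}(i+1)^{m-1}\chi_i .
\]
Hence $\sum_k\sup_{l\ge k}(l+1)^m\chi_l\le(m+1)\sum_k(k+1)^m\chi_k$. The cases $m=1$ and $m=3$ give $\|s\|\le\bar R$.

For $\xi\in\ell^2$ put $r_{-1}=1$ and $r_j=\xi_j/s_j$, and define
\[
\bar f(\xi)=\frac L8\sum_{j\ge0}s_j^2(r_{j-1}-r_j)^2
=\frac L8\Big[(\xi_0-s_0)^2+\sum_{j\ge1}\Big(\xi_j-\frac{s_j}{s_{j-1}}\xi_{j-1}\Big)^2\Big].
\]
The Hessian is $\frac L4A^*A$ with $A$ bidiagonal, and $\|A\|\le2$ because $s_j\le s_{j-1}$. So $\bar f$ is a convex $L$-smooth quadratic chain. Its minimum is $0$, attained at $\xi=s$.

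Let $\xi\in V_k$. Then $\sum_{j=0}^k(r_{j-1}-r_j)=1$, and the Cauchy--Schwarz inequality gives
\[
\bar f(\xi)\ge\frac{Ls_k^2}{8(k+1)}\ge\varphi_k .
\]
Put $J_j=\frac L4s_j^2(r_{j-1}-r_j)$. Then $s_j\,\partial_j\bar f(\xi)=J_{j+1}-J_j$ and $J_{k+1}=0$. Thus, for $j\le k$,
\[
|J_j|\le\sum_{i=j}^ks_i|\partial_i\bar f(\xi)|\le s_j\sqrt{k+1}\,\|\nabla\bar f(\xi)\| .
\]
It follows that
\[
1=\sum_{j=0}^k\frac{4J_j}{Ls_j^2}\le\frac{4(k+1)^{3/2}}{Ls_k}\|\nabla\bar f(\xi)\|,
\qquad\text{so}\qquad
\|\nabla\bar f(\xi)\|^2\ge\frac{L^2s_k^2}{16(k+1)^3}\ge\psi_k .
\]
Lemma \ref{lem:rot} completes the proof.
\end{proof}

\section{Exact Constants for Function Values}

For function values alone we can remove the gap between the constants in the upper and lower bounds. Given $a_k>0$ and $\lambda_k\ge0$, with $\lambda_{-1}=0$, start from $u_0=z_0=x_0$ and iterate
\begin{equation}\label{eq:gogm}
y_k=\frac{\lambda_{k-1}u_k+a_kz_k}{\lambda_{k-1}+a_k},\qquad
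u_{k+1}=y_k-\frac1L\nabla f(y_k),\qquad
z_{k+1}=z_k-\frac{a_k}L\nabla f(y_k).
\end{equation}
Report as $\hat x_k$ a point of least value among $y_0,\dots,y_k$. This method is monotone and uses one gradient per iteration. Recursions of this kind are the generalized OGM schemes of \cite{KF18}. We show that they attain every weighted bound that any method can attain.

\begin{theorem}\label{thm:weights}
For a nonnegative sequence $(w_k)_{k\ge0}$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some method satisfies $\sum_{k\ge0}w_k(f(\hat x_k)-f^*)\le\frac L2\|x_0-x^*\|^2$ for every convex $L$-smooth $f$ and every minimizer $x^*$.
\item[(b)] In the recursion
\begin{equation}\label{eq:riccati}
\lambda_{-1}=0,\qquad a_k=1+\sqrt{1+2\lambda_{k-1}-w_k},\qquad \lambda_k=\lambda_{k-1}+a_k-w_k,
\end{equation}
all radicands and all $\lambda_k$ are nonnegative.
\item[(c)] There are $a_k>0$ and $\lambda_k\ge0$, with $\lambda_{-1}=0$, such that for all $k\ge0$
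\begin{equation}\label{eq:feas}
w_k\le a_k+\lambda_{k-1}-\lambda_k,\qquad a_k^2\le a_k+\lambda_{k-1}+\lambda_k .
\end{equation}
\end{enumerate}
Under (c), the bound in (a) is achieved by (\ref{eq:gogm}), in every Hilbert space.
\end{theorem}

\begin{proof}
By scaling we take $L=1$. Recursion (\ref{eq:riccati}) makes both relations in (\ref{eq:feas}) equalities, so (b) implies (c).

\emph{(c) implies (a).} Let $g_k=\nabla f(y_k)$ and $\delta_k=f(y_k)-f^*$. Inequality (\ref{eq:interp}) of Appendix \ref{app:conv} gives $\delta_k\ge\frac12\|g_k\|^2$ and
\begin{align*}
\delta_k+\tfrac12\|g_k\|^2&\le\ip{g_k}{y_k-x^*},\\
\big(\delta_k+\tfrac12\|g_k\|^2\big)-\big(\delta_{k-1}-\tfrac12\|g_{k-1}\|^2\big)&\le\ip{g_k}{y_k-u_k}\qquad(k\ge1).
\end{align*}
Multiply these by $a_k$ and $\lambda_{k-1}$ and add them, omitting the second when $k=0$. By (\ref{eq:gogm}), the right side becomes
\[
a_k\ip{g_k}{z_k-x^*}=\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_{k+1}-x^*\|^2+\tfrac12a_k^2\|g_k\|^2 .
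\]
Set $E_k=\lambda_k(\delta_k-\frac12\|g_k\|^2)+\frac12\|z_{k+1}-x^*\|^2\ge0$ and $E_{-1}=R^2/2$. We obtain
\[
(a_k+\lambda_{k-1}-\lambda_k)\,\delta_k+\tfrac12(a_k+\lambda_{k-1}+\lambda_k-a_k^2)\|g_k\|^2\le E_{k-1}-E_k .
\]
By (\ref{eq:feas}), $\sum_kw_k\delta_k\le R^2/2$. Since $f(\hat x_k)\le f(y_k)$, this proves (a).

\emph{(a) implies (b).} Suppose that (b) fails at index $N$. Call $\tau\in[0,1]$ \emph{good} if, in (\ref{eq:riccati}) with weights $\tau w_k$, the radicands and the $\lambda_k$ are positive for $0\le k\le N$. The good set is open in $[0,1]$, contains $0$ and does not contain $1$. Fix the smallest $\tau$ that is not good, and let $a_k,\lambda_k$ refer to this $\tau$. By continuity, the radicands and the $\lambda_k$ with $k\le N$ are nonnegative. Therefore $0<\tau<1$ and one of them vanishes.

If the $k$th radicand vanishes, then $\lambda_k=-\lambda_{k-1}$, and so $\lambda_k=0$. Hence there is a first $K\ge0$ with $\lambda_K=0$, and $a_k>1$ for $k<K$. For $0\le k\le K$ define
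\[
U_0=1,\qquad \sigma_k=\sqrt{U_k/a_k},\qquad U_{k+1}=U_k-\sigma_k^2 .
\]
Then $U_0>\dots>U_K>0$. We use a hard function of the type introduced by Drori \cite{D17}, see also \cite{DT22}:
\[
\bar f(\xi)=\max\Big\{\sum_{k=0}^K\Big[\mu_k(U_k+\sigma_k\xi_k)-\tfrac12\mu_k^2\sigma_k^2\Big]\ :\ \mu_k\ge0,\ \sum_{k=0}^K\mu_k\le1\Big\}.
\]
This is the conjugate of a $1$-strongly convex function of $(\mu_k\sigma_k)_k$. So $\bar f$ is convex and $1$-smooth, and its gradient is $(\mu_k\sigma_k)_k$ at the maximizing $\mu$. It is nonnegative and vanishes at the point $\xi^*$ with $\xi_k^*=-U_k/\sigma_k$ for $k\le K$ and $\xi_k^*=0$ otherwise. Note that $\|\xi^*\|^2=\sum_{k\le K}a_kU_k$.

Let $\xi\in V_k$ with $k\le K$. Choosing $\mu_k=1$ shows that $\bar f(\xi)\ge U_k-\frac12\sigma_k^2$. Suppose that the maximizer had $\mu_j>0$ for some $j>k$. The partial derivatives with respect to $\mu_k$ and $\mu_j$ would satisfy
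\[
U_k-\mu_k\sigma_k^2\ \ge\ U_{k+1}\ \ge\ U_j\ >\ U_j-\mu_j\sigma_j^2 ,
\]
so moving mass from $j$ to $k$ would increase the objective. Hence $\nabla\bar f(\xi)\in V_{k+1}$. For $k>K$ this inclusion is automatic, so $\bar f$ is a chain.

Both relations in (\ref{eq:feas}) are equalities for the weights $\tau w_k$, and $a_k^2\sigma_k^2=a_kU_k$. Therefore
\begin{align*}
\tau w_k\big(U_k-\tfrac12\sigma_k^2\big)
&=(a_k+\lambda_{k-1})U_k-\lambda_kU_{k+1}-\tfrac12(a_k+\lambda_{k-1}+\lambda_k)\sigma_k^2\\
&=\tfrac12a_kU_k+\lambda_{k-1}U_k-\lambda_kU_{k+1}.
\end{align*}
Since $\lambda_{-1}=\lambda_K=0$, the sum over $k\le K$ equals $\frac12\|\xi^*\|^2$. By Lemma \ref{lem:rot}, every method has an instance with $R=\|\xi^*\|$ and $\sum_kw_k(f(\hat x_k)-f^*)\ge R^2/(2\tau)>R^2/2$. So (a) fails.
\end{proof}

\begin{corollary}\label{cor:two}
With $a_k=(k+2)/2$ and $\lambda_k=(k+1)(k+2)/8$, method (\ref{eq:gogm}) satisfies
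\[
\sum_{k\ge0}(k+3)\big(f(\hat x_k)-f^*\big)\le2LR^2 .
\]
For $0<C<2$ and any $k_0$, no method guarantees $\sum_{k\ge k_0}k\,(f(\hat x_k)-f^*)\le CLR^2$.
\end{corollary}

\begin{proof}
These parameters give $a_k+\lambda_{k-1}-\lambda_k=(k+3)/4$ and $a_k+\lambda_{k-1}+\lambda_k=a_k^2+\frac14$. This proves the upper bound.

Now suppose that (b) holds with $w_k=k/(2C)$ for all large $k$. Recursion (\ref{eq:riccati}) gives $\sqrt{1+2\lambda_k}\le\sqrt{1+2\lambda_{k-1}}+2$, so $\ell=\limsup_k2\lambda_k/k^2$ is finite and nonnegative. It also gives
\[
\lambda_k-\lambda_{k-1}\le\Big(\sqrt\ell-\frac1{2C}+o(1)\Big)k .
\]
Summing yields $\ell\le\sqrt\ell-1/(2C)$. Since $\sqrt\ell-\ell\le\frac14$, we get $C\ge2$.
\end{proof}

For comparison, the summability bound of \cite{SBC16} has constant $4$ at its best damping parameter.

\section{Sweeps for Composite Objectives}

Let $F=f+h$, where $f$ is convex and $L$-smooth and $h$ is proper, convex and lower semicontinuous. For $\eta\in(0,1/L]$ set
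\[
Tx=\operatorname{prox}_{\eta h}\big(x-\eta\nabla f(x)\big),\qquad G(x)=(x-Tx)/\eta .
\]
Run (\ref{eq:sweep}) and Algorithm \ref{alg} with these maps, and with $F$ in the test. For composite problems, \cite{PLW} proves $F(x_k)-F^*=o(k^{-2})$. The next theorem adds the monotone rate $\|G(x_k)\|^2=o(k^{-4})$.

\begin{theorem}\label{thm:comp}
If $F$ has a minimizer $x^*$, then items 1--3 of Theorem \ref{thm:main} hold with $F$ in place of $f$ and $G$ in place of $\nabla f$.
\end{theorem}

\begin{proof}
Scale so that $\eta=1$. Inequality (\ref{F1}) for $F$ is the proximal gradient inequality \cite[Lemma 2.3]{BT09a}. The map $T$ is a composition of nonexpansive maps, so $\|T^2y-Ty\|\le\|Ty-y\|$, which is (\ref{F2}). The proof of items 1--3 used only these two facts, convexity and lower semicontinuity. It evaluated the objective only at points in the range of $T$, at minimizers, and at their convex combinations, where $F$ is finite. It therefore applies without change.
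\end{proof}

\section{Conclusion}

Raising and lowering the momentum of NSA in sweeps gives a method that decreases both the objective and the gradient norm, with rates $o(k^{-2})$ for the gap and $o(k^{-4})$ for the squared gradient norm. The summability conditions behind these rates cannot be strengthened by any deterministic method in Hilbert space. For function values, all attainable weighted bounds are determined exactly.

The optimal constant in Corollary \ref{cor:two} is attained by a method different from Algorithm \ref{alg}, and the optimal constant for $\sum_kk^3\|\nabla f(x_k)\|^2$ remains open. Our lower bounds do not cover randomized methods or a fixed finite dimension.

\appendix

\section{Standard Facts on Smooth Convex Functions}\label{app:conv}

A function is $L$-smooth if it is differentiable and its gradient is $L$-Lipschitz. It then satisfies $f(u)\le f(y)+\ip{\nabla f(y)}{u-y}+\frac L2\|u-y\|^2$. If it is also convex, then \cite{N18,BC17}
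\begin{equation}\label{eq:interp}
f(u)\ge f(y)+\ip{\nabla f(y)}{u-y}+\frac1{2L}\|\nabla f(u)-\nabla f(y)\|^2 .
\end{equation}
For $\eta=1$ and $L\le1$, the upper bound gives $f(Ty)\le f(y)-\frac12\gamma(y)$. Together with convexity this is (\ref{F1}). Adding (\ref{eq:interp}) to its copy with $u$ and $y$ exchanged shows that $\nabla f$ is $1/L$-cocoercive. Hence $T$ is nonexpansive, and $\|T^2y-Ty\|\le\|Ty-y\|$ is (\ref{F2}).

\section{Proof of Lemma \ref{lem:rot}}\label{app:rot}

We choose the vectors $e_i$ while the method runs. Suppose that $k$ gradient evaluations have been answered and $e_0,\dots,e_{k-1}$ have been chosen. Until the next gradient evaluation has been answered, associate with each point $y$ the vector
\[
\tilde\xi(y)=\big(\ip{y-x_0}{e_0},\dots,\ip{y-x_0}{e_{k-1}},0,0,\dots\big)\in V_k .
\]
Answer a function evaluation at $y$ with $\bar f(\tilde\xi(y))$. When the method asks for the gradient at $y$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to $y'-x_0$ for every point $y'$ queried or reported so far, including $y$. These are finitely many conditions, so $e_k$ exists. Answer with $\sum_{i\le k}\partial_i\bar f(\tilde\xi(y))\,e_i$.

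This defines an infinite orthonormal sequence. If $y$ was queried or reported in the round just described, then $y-x_0$ is orthogonal to every $e_i$ with $i\ge k$. Thus $\xi(y)=\tilde\xi(y)\in V_k$. Since $\bar f$ is a chain, all the answers are the true values and gradients of $f=\bar f\circ\xi$. The method is deterministic, so the run just constructed is its run on $f$, and $\xi(\hat x_k)\in V_k$ for every $k$. \qed

\end{document}
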